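# The Minimax Risk of Estimating Missing Mass to Third Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—How accurately can $n$ independent samples reveal the total probability of the symbols they missed? The minimax mean squared error $R^*$ is known to be $(0.608\ldots+o(1))/n$, and the Good–Turing estimator attains this constant. We prove the following.**

1) **The minimax risk has the expansion**
$$R^*=\frac{0.6080\ldots}{n}-\frac{0.8974\ldots}{n^{4/3}}+\frac{\gamma}{n^{3/2}}+o\left(\frac1{n^{3/2}}\right).$$
2) **The constant $\gamma$ is the value of a Gaussian estimation problem that does not involve $n$, and $1.54<\gamma<2.16$.**

**The upper bound comes from a nonlinear correction to Good–Turing. The lower bound converts minimax estimators into solutions of the Gaussian problem.**

## I. Introduction

A sample from a large alphabet usually leaves many symbols unseen. Their total probability, the missing mass, tells an ecologist how incomplete a survey is, and tells a language model how much weight to reserve for new words. We study the smallest worst-case error with which it can be estimated.

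### A. Problem Set Up

Let $X_1,\ldots,X_n$ be independent with distribution $p=(p_i)$ on $\mathbb N$. Write $N_i$ for the number of occurrences of $i$, and $\Phi_j$ for the number of symbols seen $j\ge1$ times. The sequence $\Phi=(\Phi_j)$ is the *profile*. The missing mass and the Good–Turing estimator are
$$M_0=\sum_i p_i\,\mathbb I\{N_i=0\},\qquad M^{\mathtt{GT}}=\Phi_1/n .$$
The mean squared error (MSE) of a possibly randomized estimator $M$, and the minimax risk, are
$$R(M,p)=\mathbb E(M-M_0)^2,\qquad R^*=\inf_M\sup_p R(M,p).$$

## II. Known Results and Our Contributions

The estimator $M^{\mathtt{GT}}$ was published by Good [1], and McAllester and Schapire [2] bounded its deviations. Rajaraman, Thangaraj and Suresh [3] placed $nR^*$ asymptotically between $0.25$ and $0.618$. Acharya, Bao, Kang and Sun [4] narrowed this to
$$0.570\ldots+o(1)\le nR^*\le 0.608\ldots+o(1).$$
Yi and You [5] recently closed the gap by proving $nR^*\to0.608\ldots$, and theirs is the closest result to ours. In related work, Zhang [6] proved efficiency of the singleton count in nonparametric Poisson mixtures, Skorski [7] analyzed Good–Turing on finite alphabets, and Painsky [8] built alternative estimators by minimizing risk bounds.

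### A. Why go past the leading constant?

The leading constant does not say how much can be gained over Good–Turing, nor which estimators gain it. The next two terms differ in order only by a factor $n^{1/6}$, so both matter. At $n=10^6$, the third term below is still more than 17% of the second.

### B. Results

Let $x=0.85260\ldots$ solve $xe^x=2$, and let $-z_1=-2.33810\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Put
$$y=e^{-x}=x/2,\qquad \rho=y(3y-1),$$
$$\alpha=y+y^2=0.6080\ldots,\qquad \beta=z_1(2\rho)^{2/3}=0.8974\ldots.$$

**Theorem 1.** *With $\gamma$ as in Definition 1 below,*
$$R^*=\frac\alpha n-\frac{\beta}{n^{4/3}}+\frac{\gamma}{n^{3/2}}+o\left(\frac1{n^{3/2}}\right).$$

The worst-case MSE of Good–Turing is $\alpha/n+O(n^{-2})$ by Lemma 2. Theorem 1 therefore also gives the first two terms of its excess over $R^*$.

Our description of $\gamma$ is variational, and we have no closed form for it. It satisfies the following bounds.

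**Theorem 2.** *We have $1.54<\gamma<2.16$. For all large $n$, an estimator using only $\Phi_1$ and $\Phi_2$ has worst-case MSE at most $\alpha n^{-1}-\beta n^{-4/3}+2.16\,n^{-3/2}$.*

Several of our tools come from earlier work. Correcting an estimator by the logarithmic derivative of an eigenfunction goes back to Levit [9], [10] and Bickel [11]. Sudijono, Dobriban and Tchetgen Tchetgen [12] use an Airy correction for randomized experiments. Differential inequalities for the bias are due to Hodges and Lehmann [13]. The random time in Section VI is the latent variable of James, Lijoi and Prünster [14]. The function $D$ below is the slack in the Poisson risk bound of [5].

Our main task is to analyze the distributions on which $nR(M^{\mathtt{GT}},p)$ is within $O(n^{-1/2})$ of $\alpha$. These determine $\gamma$. Sections V and VI prove the two halves of Theorem 1. They use $0<\gamma<\infty$, which is proved independently in Section VII.

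## III. Preliminaries and the Estimators

Throughout, $\eta=n^{-1/2}$ and $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Constants $c,C>0$ may depend on objects that have been fixed, but not on $n$ or $p$.

In the lower bound we allow $p$ to have a *diffuse part*. Every draw from it is a new symbol, and all of its mass counts toward $M_0$.

**Lemma 1.** *Some $[0,1]$-valued function of the profile has MSE at most $R^*$ for every $p$, with or without a diffuse part.*

*Proof.* For $l\ge n$, take an estimator with worst-case MSE at most $R^*+1/l$. Average it over its randomization, the order of the sample, and the permutations of $\{1,\ldots,l\}$. By Jensen's inequality, this gives a function of the profile with the same bound on distributions with at most $l$ atoms. There are finitely many profiles, so a subsequence converges as $l\to\infty$.

Any other $p$ can be approximated by keeping its largest atoms and dividing the remaining mass among many equal atoms. The joint law of $(\Phi,M_0)$ converges under this approximation. □

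### A. Linear statistics

Define
$$D(\lambda)=y-(1-x+\lambda)e^{-\lambda},\qquad 0\le\lambda\le\infty .$$
Since $D'(\lambda)=(\lambda-x)e^{-\lambda}$, this function is positive except for a zero of order two at $x$. Also $D(\infty)=y$ and $yD(0)=\rho$.

Given $p$, let $\mu=\sum_ip_i\delta_{np_i}$, with any diffuse mass placed at $0$. Set
$$\theta_p=\sqrt n\,D\mu,\qquad \Delta=\int e^{-\lambda}d\mu-y .$$
Thus $\theta_p$ belongs to the cone $\Theta$ of finite nonnegative measures on $[0,\infty]$. We write $|\theta|$ for total mass. The sets $\Theta_B=\{|\theta|\le B\}$ are weakly compact.

Let $\mathcal B$ be the space of sequences $a$ with $a(0)=0$ that differ from a multiple of $j$ by a bounded sequence. Put
$$w_j=\frac{\pi_j(x)}x,\qquad\langle a,b\rangle=\sum_{j\ge1}w_ja(j)b(j),\qquad \hat a(\lambda)=\frac1\lambda\sum_{j\ge1}a(j)\pi_j(\lambda).$$
The function $\hat a$ extends continuously to $[0,\infty]$. In the Hilbert space $\mathcal H=\ell^2(w)$ we have $\hat a(\lambda)=\langle a,K_\lambda\rangle$ for finite $\lambda$, where
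$$K_\lambda(j)=e^{x-\lambda}(\lambda/x)^{j-1}$$
is an analytic $\mathcal H$-valued function of $\lambda$.

The vectors $K_x,K_x'$ span the plane $\mathcal N\subset\mathcal B$ of sequences that are affine on $j\ge1$. Let $Q$ be the orthogonal projection onto $\mathcal N$, let $P=I-Q$, and let $\mathcal A=P\mathcal B$. Then $v_\lambda=PK_\lambda/D(\lambda)$ extends continuously to $[0,\infty)$. For $a\in\mathcal A$, the function $\hat a/D$ is continuous on $[0,\infty]$, and we write
$$\theta[a]=\int \frac{\hat a}{D}\,d\theta,\qquad Y^n_a=\eta\sum_ja(j)\Phi_j .$$

Let $1_j$ denote the indicator of $j$. Two elements of $\mathcal A$ have special roles:
$$h=v_0=P1_1/\rho,\qquad a_*(j)=yj-(1-x)1_1(j)-2\cdot1_2(j).$$
They satisfy $\delta_0[a]=\langle a,h\rangle=a(1)/D(0)$ for $a\in\mathcal A$, and $\hat a_*=D$. In particular $\theta[a_*]=|\theta|$. Put $\sigma=\|a_*\|$ and
$$T^n=Y^n_{a_*}=\eta\big(yn-(1-x)\Phi_1-2\Phi_2\big).$$

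### B. A Gaussian problem

Under the law $\mathbb P_\theta$, for $\theta\in\Theta$, we observe
$$Y_a=\theta[a]+Z_a,\qquad a\in\mathcal A,$$
where $Z$ is a centered Gaussian process with covariance $\langle a,b\rangle$. Thus $T=Y_{a_*}$ has law $N(|\theta|,\sigma^2)$.

A *rule* is a bounded Borel function $g$ of finitely many $Y_a$. We may take its argument to be $\mathbf Y=(Y_{e_1},\ldots,Y_{e_m})$, with orthonormal $e_i$ and $e_1=a_*/\sigma$. Let $\mathbf Y^n$ be the corresponding vector of sample statistics.

For functions of $\theta$, let $\partial$ be the derivative in the direction $\delta_0$. For functions of $\mathbf Y$, let $\partial=\sum_i\langle e_i,h\rangle\partial_i$, so that $\partial T=1$. Define
$$b_g(\theta)=\mathbb E_\theta g,\qquad r_g(\theta)=2\rho\,\partial b_g(\theta)+\mathbb E_\theta g^2=\mathbb E_\theta[2\rho Z_hg+g^2].\tag{1}$$
The last equality is the Gaussian shift formula, valid for every bounded measurable $g$. For a rule, $b_g$ and $r_g$ are weakly continuous. If the rule also has bounded continuous derivatives, then $\partial b_g=\mathbb E_\theta\partial g$.

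**Definition 1.** A number $k>0$ is *attainable* if, for all $B,\epsilon>0$, some rule satisfies
$$r_g(\theta)\le\epsilon,\qquad b_g(\theta)\ge\frac{2\rho}{|\theta|+k}-\epsilon\qquad(\theta\in\Theta_B).$$
The constant $\gamma$ is the infimum of the attainable numbers.

By (1), $r_g$ is the change in MSE when $g$ is added to the unbiased estimator $\rho Y_h$ of $\rho\,\theta[h]$. So $\gamma$ measures how much upward bias can be introduced without raising the risk anywhere on the cone.

### C. The estimators

Let $\psi(z)=\mathrm{Ai}(z-z_1)$, which is positive for $z>0$, and let $\omega(z)=\psi'(z)/\psi(z)-1/z$. Because $\psi(0)=\psi''(0)=0$, the function $\omega$ is smooth on $[0,\infty)$ and $\omega(0)=0$. The standard Airy asymptotics show that $\omega'$ and $\omega''$ are bounded.

Moreover $\omega\le0$. Indeed, $z\psi'-\psi$ vanishes at $0$ and $\infty$, and its derivative $z(z-z_1)\psi$ is first negative and then positive.

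For $t>0$ put
$$L=(4\rho^2/\eta)^{1/3},\qquad q_\eta(t)=\frac{2\rho}{L}\frac{\psi'(t/L)}{\psi(t/L)}=\frac{2\rho}t+\frac{2\rho}L\,\omega(t/L).$$
The Airy equation gives
$$2\rho q_\eta'(t)+q_\eta(t)^2=\eta t-\beta\eta^{2/3}.\tag{2}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Definition 2.** Given $k>0$ and a smooth rule $G$, put $\tilde\eta=\eta(1-n^{-1/4})$ and
$$\omega_n(t)=\chi(t)\Big(q_{\tilde\eta}(t+k)-\frac{2\rho}{t+k}\Big),\qquad M^{G,k}=M^{\mathtt{GT}}+\eta\big(G(\mathbf Y^n)+\omega_n(T^n)\big).$$

Projecting this estimate onto $[0,1]$ can only reduce its error. The properties of $\omega$ imply
$$-Cn^{-1/3}(1+t_+)\le\omega_n(t)\le0,\qquad|\omega_n'|+|\omega_n''|\le Cn^{-1/3}.\tag{3}$$

## IV. Performance of Good–Turing

Let $\xi=\sqrt n(M^{\mathtt{GT}}-M_0)$. We need its second moment and its correlation with smooth corrections. In this section $t=|\theta_p|$.

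**Lemma 2.** *Uniformly in $p$, diffuse parts included, $|\mathbb E\xi|\le\eta$ and*
$$\mathbb E\xi^2=\alpha-\eta t-\Delta^2+O(1/n).$$

*Proof.* By the approximation in Lemma 1, we may assume finite support. The bias of $M^{\mathtt{GT}}$ is $\sum p_i^2(1-p_i)^{n-1}\in[0,1/n]$. With $s_{ij}=p_i+p_j$, expanding the square gives
$$\mathbb E\xi^2=\sum_i\big[p_i(1-p_i)^{n-1}+np_i^2(1-p_i)^n\big]-\sum_{i\ne j}p_ip_j(1-s_{ij})^{n-2}(1-ns_{ij}^2).$$
For $s\in[0,1]$ and $l\in\{0,1,2\}$, each of
$$(1+ns)\big|(1-s)^{n-l}-e^{-ns}\big|,\qquad ns^2(1-s)^{n-2},\qquad se^{-2ns}$$
is $O(1/n)$. Hence
$$\mathbb E\xi^2=\int(1+\lambda)e^{-\lambda}d\mu-(y+\Delta)^2+O(1/n).$$
Since $2y=x$, this is the stated formula. □

The uniform distribution on $\lfloor n/x\rfloor$ symbols has $\eta t+\Delta^2=O(n^{-2})$. Thus $\sup_pR(M^{\mathtt{GT}},p)=\alpha/n+O(n^{-2})$.

**Lemma 3.** *Let $p$ be discrete, and put $\varepsilon_p=\eta(1+t)+|\Delta|$.*

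*(a) For $a\in\mathcal A$, $\mathbb EY_a^n=\theta_p[a]+O(\eta)$ and $\Pr(|Y^n_a-\mathbb EY^n_a|>s)\le2e^{-cs^2}$.*

*(b) If $\theta_p\to\theta$ weakly along a sequence with $n\to\infty$, then $\mathbf Y^n$ converges in law to $\mathbf Y$ under $\mathbb P_\theta$.*

*(c) For smooth $F$, let $F^*_l$ be the maximum of $|\nabla^lF|$ on the unit ball around $\mathbf Y^n$. For large $n$, with $C$ independent of $F$,*
$$\big|\mathbb E\,\xi F(\mathbf Y^n)-\rho\,\mathbb E\,\partial F(\mathbf Y^n)\big|\le C\varepsilon_p\|F_1^*\|_2+C\eta\big(\|F_0^*\|_2+\|F_2^*\|_2\big).$$

*Proof.* The total variation distance between $\mathrm{Bin}(l,s)$ and $\mathrm{Poi}(ls)$ is at most $s$ [15]. Apply this to the bounded part of $a$ to get the mean in (a). The tail bound is McDiarmid's inequality.

For the other parts, let $N_i^{(l)}$ be the counts after $l=n+O(\sqrt n)$ draws. We claim that every bounded sequence $f$ satisfies
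$$\Big\|\sum_ip_if(N_i^{(l)})-\tilde f(x)\Big\|_2\le C\varepsilon_p,\qquad\text{where }\tilde f(\lambda)=\sum_{j\ge0}f(j)\pi_j(\lambda).\tag{4}$$
Symbols with $np_i>2$ have total mass $O(\eta t)$. The sum over the other symbols changes by $O(1/n)$ when one draw changes, so its variance is $O(1/n)$. By Poisson approximation, the whole sum is therefore within $C\eta(1+t)$ of $\int\tilde f\,d\mu$ in $L^2$. For a suitable constant $c_f$, the bounded function $\tilde f(\lambda)-\tilde f(x)-c_f(e^{-\lambda}-y)$ has a double zero at $x$. It is then $O(D(\lambda))$, and integration proves (4).

For $a\in\mathcal A$, we apply (4) to $f=a^+$, where $a^+(j)=a(j+1)-a(j)$. In this case $\tilde f(x)=(\lambda\hat a)'(x)=0$.

(b) By linearity it suffices to treat one $a$. Here $\mu\to\delta_x$ and $\varepsilon_p\to0$. First take a $\mathrm{Poi}(n)$ number of draws, which makes the counts independent. Since $a$ is Lipschitz, symbols with $np_i>2$ contribute variance $O(\eta t)$ to $\eta\sum_i a(N_i)$. The other terms have variances summing to $\|a\|^2+o(1)$, and absolute third central moments summing to $O(\eta)$. Lyapunov's theorem gives the limit.

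Returning to $n$ draws adds or removes $O_P(\sqrt n)$ bounded increments of $\sum_i a(N_i)$. By (4), their conditional means are uniformly $o(1)$ in $L^2$ on any window of $O(\sqrt n)$ draws around $n$. Their martingale part is $O_P(n^{1/4})$. The total change is thus $o_P(\sqrt n)$.

(c) Let $\mathbf Y'$ be the vector computed from the first $n-1$ draws, with the same factor $\eta$. For these draws, let $M'_j$ be the mass of the symbols seen $j$ times, and let $S_2$ be the sum of $p_i^2$ over unseen symbols. Put $F_j=F(\mathbf Y'+\eta(e_i^+(j))_{i\le m})$.

Exchangeability gives $\mathbb E[M^{\mathtt{GT}}F]=\mathbb E[M_0'F_0]$. Averaging over the last draw gives $\mathbb E[M_0F]=\mathbb E[M'_0\sum_jM'_jF_j-S_2F_0]$. Therefore
$$\mathbb E\,\xi F=\sqrt n\,\mathbb E\Big[M_0'\sum_jM_j'(F_0-F_j)\Big]+\sqrt n\,\mathbb E[S_2F_0].$$
For the last term, use $\|S_2\|_2\le\sum p_i^2(1-p_i)^{(n-1)/2}\le C/n$. Expand the first term around $\mathbf Y'$, with remainder $O(\eta F_2^*)$. By (4), the coefficient of $\partial_iF(\mathbf Y')$ is
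$$M_0'\Big(e_i(1)-\sum_jM_j'e_i^+(j)\Big)=ye_i(1)+O_{L^2}(\varepsilon_p),$$
and $ye_i(1)=\rho\langle e_i,h\rangle$. Replacing $\mathbf Y'$ by $\mathbf Y^n$ costs another $O(\eta F_2^*)$. □

## V. Upper Bound on $R^*$

Definition 1 supplies rules that work approximately on bounded sets. We first turn them into one smooth rule that strictly lowers the risk on the whole cone. Fix $k>\gamma$ and put
$$f(t)=\chi(t)\Big(\frac{2\rho}{t+k}+t^{-5/2}\Big).$$
As $t\to\infty$,
$$2\rho f'(t)+f(t)^2=-\rho t^{-7/2}+O(t^{-4}).\tag{5}$$

**Lemma 4.** *There is a smooth rule $G$, with bounded first and second derivatives, such that $r_G(\theta)<0$ for all $\theta\in\Theta$. As $T\to+\infty$, uniformly in the other coordinates, $G-f(T)$ is $O(T^{-3})$ and its first and second derivatives are $O(T^{-4})$.*

*Proof.* Choose an attainable $k_0<k$ and a number $\kappa\in(k_0/k,1)$. Write $t=|\theta|$. We will take $B$ large; until it is fixed, constants do not depend on it.

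Take a rule $g$ for $k_0$ on $\Theta_{2B}$, with $\epsilon=B^{-5}$. By (1) and Cauchy–Schwarz, $\mathbb E_\theta g^2\le C$ there. By the inequalities of Hölder and Chebyshev, clipping $g$ to $[-H,H]$ changes $b_g$ and $\mathbb E_\theta Z_hg$ by $O(H^{-1/2})$ there. We may thus assume $|g|\le B^{10}$, with $\epsilon=CB^{-5}$.

Let $\kappa'>0$ satisfy $\kappa^2+2\kappa'^2=1$. Adjoin to $\mathbf Y$ two independent standard normal vectors, and apply an orthogonal $3\times3$ matrix with first column $(\kappa,\kappa',\kappa')$. This produces three independent Gaussian vectors. The first, $\mathbf Y_1$, has the law of $\mathbf Y$ under $\mathbb P_{\kappa\theta}$. Rescaling the first coordinates of the other two gives $T_2,T_3\sim N(t,\sigma^2/\kappa'^2)$. Define
$$g_1=(1-B^{-2})\kappa\,g(\mathbf Y_1),\qquad g_2=f(T_2),$$
$$G=\mathbb E\big[g_1\mathbb I\{T_3\le B\}+g_2\mathbb I\{T_3>B\}\,\big|\,\mathbf Y\big].$$

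Let $b_i=\mathbb E_\theta g_i$ and $r_i=2\rho\,\partial b_i+\mathbb E_\theta g_i^2$. For $t\le2B$ we have $\mathbb E_{\kappa\theta}g^2\ge b_g(\kappa\theta)^2\ge cB^{-2}$. Hence, on this range,
$$r_1=(1-B^{-2})\kappa^2\big(r_g(\kappa\theta)-B^{-2}\mathbb E_{\kappa\theta}g^2\big)\le-cB^{-4}.$$
The functions $b_2,r_2$ are bounded, and (5) gives $r_2\le-ct^{-7/2}$ for large $t$.

Put $X(t)=\Pr(T_3\le B)$, a decreasing function. Independence and Jensen's inequality give
$$r_G\le Xr_1+(1-X)r_2+2\rho X'(b_1-b_2).$$
For large $B$, the right side is negative in each of three cases.

1) **$t\le B/2$.** Both $1-X$ and $|X'|$ are $O(e^{-cB^2})$, so the first term dominates.
2) **$B/2\le t\le2B$.** Both $r_i$ are negative, and
$$b_1-b_2\ge\frac{2\rho}{t+k_0/\kappa}-\frac{2\rho}{t+k}-O(B^{-5/2})>0.$$
3) **$t\ge2B$.** Both $X$ and $|X'|$ are $O(e^{-ct^2})$, while $|r_1|+|b_1|\le CB^{20}$. The second term dominates.

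Now fix $B$. The function $\mathbb E[g_2\mid\mathbf Y]$ is a centered Gaussian convolution of $f$, evaluated at $T$. By Taylor's formula, its difference from $f(T)$ obeys the stated bounds.

The rest of $G$ is $\mathbb E[(g_1-g_2)\mathbb I\{T_3\le B\}\mid\mathbf Y]$. Given $\mathbf Y$, each of $(\mathbf Y_1,T_3)$ and $(T_2,T_3)$ is a nondegenerate Gaussian vector with mean linear in $\mathbf Y$. Differentiate their densities and apply Cauchy–Schwarz. This bounds the remaining part and its first two derivatives by $C\Pr(T_3\le B\mid\mathbf Y)^{1/2}$, which decays faster than every power of $T$. □

**Lemma 5.** *For this $G$, $\sup_p nR(M^{G,k},p)\le\alpha-\beta\eta^{2/3}+k\eta+O(n^{-7/12})$.*

*Proof.* Let $F=G+\omega_n(T)$, evaluated at $\mathbf Y^n$, and let $t=|\theta_p|$. Then
$$nR(M^{G,k},p)=\mathbb E\xi^2+2\mathbb E\,\xi F+\mathbb EF^2 .$$
We split at a large constant $t_1$.

**Case 1: $t\ge t_1$.** Lemmas 3(a) and 4, together with (3), give
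$$\|F_0^*\|_2\le C(t^{-1}+n^{-1/3}t),\qquad\|F_1^*\|_2+\|F_2^*\|_2\le C(t^{-2}+n^{-1/3}).$$
Apply Lemma 3(c). Use Young's inequality on the term containing $|\Delta|$, and also in the form $\eta/t\le t^{-4}+\eta^{4/3}$. This gives
$$2\mathbb E\,\xi F\le2\rho\,\mathbb E\,\partial F+\Delta^2+C(t^{-4}+n^{-2/3}+n^{-1/3}\eta t).\tag{6}$$

Set $\Xi=2\rho\,\partial F+F^2-\tilde\eta(T+k)+\beta\tilde\eta^{2/3}$. When $T\ge1$, (2) shows that
$$\Xi=2\rho\,\partial G+G^2+2\omega_n(T)\Big(G-\frac{2\rho}{T+k}\Big).$$
For large $T$ the last term is nonpositive, so (5) and Lemma 4 give $\Xi\le-\rho T^{-7/2}/2$. Since $|T^n|\le C\sqrt n$, we also have $\Xi\le C$ on every sample. Lemma 3(a) now yields $\mathbb E\,\Xi\le-ct^{-7/2}$ if $t_1$ is large.

Combine this with (6), Lemma 2 and $\mathbb ET^n=t+O(\eta)$:
$$nR(M^{G,k},p)\le\alpha-\beta\tilde\eta^{2/3}+k\eta-(n^{-1/4}-Cn^{-1/3})\eta t-(ct^{-7/2}-Ct^{-4})+Cn^{-2/3}.$$
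Both expressions in parentheses are positive for large $t_1$ and $n$. Since $\tilde\eta^{2/3}=\eta^{2/3}+O(n^{-7/12})$, the claim follows in this case.

**Case 2: $t\le t_1$.** Every sequence of such distributions has a subsequence along which $\theta_p\to\theta$. Along it, Lemmas 2 and 3 and (3) give
$$nR(M^{G,k},p)\to\alpha+r_G(\theta).$$
By compactness, $\max_{\Theta_{t_1}}r_G<0$. The normalized risk is therefore eventually below a constant smaller than $\alpha$, uniformly over this case. □

Since $k>\gamma$ was arbitrary, Lemma 5 proves the upper bound in Theorem 1.

## VI. Lower Bound on $R^*$

Fix $k>0$, and suppose that
$$nR^*\le\alpha-\beta\eta^{2/3}+k\eta\tag{7}$$
for infinitely many $n$. All limits in $n$ in this section run along these values. We will show that every $k'>k$ is attainable, so that $\gamma\le k$. As $\gamma>0$, this proves the lower bound.

Write the estimator of Lemma 1 as $M^{\mathtt{GT}}+\eta g_n(\Phi)$. By (7) and Lemma 2, for large $n$ we have $\mathbb Eg_n^2\le4$ under every $p$.

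### A. A prior that forces a bias

Call $\vartheta\in\Theta$ *regular* if it has no mass at $\infty$ and none in some neighborhood of $x$. Fix $U\ge1$, and draw $u$ uniformly from $[U,2U]^2$. Given $u$, draw weights $\lambda_i$ from a Poisson process with intensity
$$\nu(d\lambda)=\frac{n(1+\eta u_1)}x\,\delta_{x(1+\eta u_2)}(d\lambda)+\sqrt n\;\mathbb I\{0<\lambda\le\sqrt n\}\frac{\vartheta(d\lambda)}{\lambda D(\lambda)}.\tag{8}$$
The two terms generate *ordinary* and *exceptional* weights. Add a diffuse weight $\lambda_0=1+\sqrt n\,\vartheta(\{0\})/D(0)$, and divide by the total weight $S$ to obtain $p$.

Let $\mathbb Q_{n,\vartheta}$ be the resulting law of the profile. Let $b_n(\vartheta)$ and $s_n(\vartheta)$ be the first and second moments of $g_n$ under it.

**Lemma 6.** *For each regular $\vartheta$ and each $\delta>0$,*
$$\liminf_n b_n(\vartheta)\ge\frac{2\rho}{|\vartheta|+k},\tag{9}$$
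$$\limsup_n\Big[2\rho\big(b_n(\vartheta+\delta\delta_0)-b_n(\vartheta)\big)+\int_0^\delta s_n(\vartheta+s\delta_0)\,ds\Big]\le0.\tag{10}$$

*Proof.* Consider the priors for $\vartheta+s\delta_0$, indexed by $t=|\vartheta|+s\in[|\vartheta|,L\log n]$. All estimates below are uniform on this interval. Let $b(t)$ be the mean of $g_n$.

*The risk of Good–Turing.* Let $S'$ be the sum of $\lambda_0$ and the exceptional weights. Put $\mathcal E=\eta+|S/n-1|+S'/n$. The ordinary weights are bounded, and their sum has mean $n+O(\sqrt n)$. By the cutoff in (8), every cumulant of $\eta(S'-\lambda_0)$ is $O(1)$. Hence, for every fixed $l$,
$$\|\mathcal E\|_l\le C_l\,\eta(1+t).\tag{11}$$
The function $D$ has a double zero at $x$, and $\lambda D'(\lambda)$ is bounded. Therefore
$$|\Delta|\le C\mathcal E,\qquad\int D\,d\mu\le\frac1n\Big(\lambda_0D(0)+\sum_{\text{exceptional}}\lambda_iD(\lambda_i)\Big)+C\mathcal E^2 .$$
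For $\mathcal E\le1/2$ these follow by substituting $np_i=\lambda_in/S$, and otherwise they are trivial. The first term in the last bound has mean at most $\eta t+1/n$. Lemma 2 and (11) give
$$\mathbb E\xi^2\ge\alpha-\eta t-o(\eta).\tag{12}$$

*The score.* Let symbol $i$ arrive at rate $\lambda_i$, and let diffuse symbols arrive at rate $\lambda_0$. Stop at the time $\tau$ of the $n$th arrival. Then $\Gamma=\tau S$ has the $\mathrm{Gamma}(n,1)$ law, independently of the weights and the observed symbols.

Given the weights, the density of $\tau$ at $z$ is $n/z$ times the probability of exactly $n$ arrivals by time $z$. By Poisson marking, given $u$, the joint density of $(\tau,\Phi)$ is therefore
$$\frac nz\prod_{j\ge1}\pi_{\Phi_j}(\phi_j(z)),\qquad\sum_jj\Phi_j=n,$$
where
$$\phi_1(z)=z\Lambda(z),\qquad \Lambda(z)=\lambda_0+\int\lambda e^{-z\lambda}d\nu,\qquad\phi_j(z)=\int\pi_j(z\lambda)\,d\nu\quad(j\ge2).$$
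The same marking shows that the unseen weight $SM_0$ has conditional mean $\Lambda(\tau)$ given $(u,\tau,\Phi)$.

Put $\zeta=\eta(\Phi_1-\tau\Lambda(\tau))$. For every function $g$ of the profile,
$$n\,\mathbb E[M_0g]=\mathbb E[\Gamma M_0g]=\mathbb E[\tau\Lambda(\tau)g],$$
so $\mathbb E\,\xi g=\mathbb E\,\zeta g$. Also $\zeta$ is a conditional mean of $\xi+\eta(n-\Gamma)M_0$, so $\|\zeta\|_2\le C$.

Differentiating the density shows that the score for $t$ is
$$\mathcal S=\frac{n\,\zeta}{D(0)\Lambda(\tau)} .$$
By (11) and $\tau=\Gamma/S$, we have $|\tau-1|\le n^{-0.3}$ outside an event whose probability decays faster than every power of $n$. When this bound holds, $\Lambda(\tau)/n=y+O(n^{-0.3})$. The other event contributes negligibly, since $1\le\Lambda\le Cn$ and $\tau\le\Gamma$. Thus $\|\zeta-\rho\mathcal S\|_2=O(n^{-0.3})$.

Now $b'=\mathbb E[\mathcal S(g_n-b)]$ and $|\mathbb E\xi|\le\eta$. It follows that
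$$|\mathbb E\,\xi g_n-\rho b'|\le Cn^{-0.3}\sqrt{\operatorname{Var}g_n}+\eta|b|.\tag{13}$$

*The differential inequality.* Insert (12) and (13) into the bound (7) on $\mathbb E(\xi+g_n)^2$. Since $\mathbb Eg_n^2\le4$, we obtain $2\rho b'+\mathbb Eg_n^2\le o(1)$. Integration gives (10).

Alternatively, use $\operatorname{Var}g_n$ to absorb the first error in (13), at a cost $O(n^{-0.6})=o(\eta)$. Then
$$2\rho b'+b^2\le\eta(t+k)-\beta\eta^{2/3}+2\eta|b|+o(\eta).$$
Fix $k_1>k$, and put $q(t)=q_\eta(t+k_1)$ and $\Psi(t)=\psi((t+k_1)/L)$. Subtract (2), multiply by $\Psi^2$, and use $2\eta|b-q|-(b-q)^2\le\eta^2$. This gives
$$\big(2\rho\Psi^2(b-q)\big)'\le2\eta\Psi^2|q|-(k_1-k-o(1))\eta\Psi^2 .$$
Integrate over $[|\vartheta|,L\log n]$. We have $\int\Psi^2|q|=2\rho\int|\Psi\Psi'|=O(1)$ and $\int\Psi^2\ge cL$. The boundary term at $L\log n$ decays faster than every power of $n$, by Airy decay and $|b|\le2$.

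Hence $b(|\vartheta|)\ge q(|\vartheta|)$ for large $n$. The right side tends to $2\rho/(|\vartheta|+k_1)$, and letting $k_1\downarrow k$ proves (9). □

### B. Simulating the profile

To use $g_n$ in the Gaussian problem, we generate a profile from $Y$. A normal approximation handles finitely many $\Phi_j$. To handle the infinitely many remaining entries, we slightly thin the counts.

For $1/2<\kappa<1$, define a linear map $\theta\mapsto\theta^\circ$ by the kernel
$$\delta_\lambda^\circ=\begin{cases}\kappa\,\delta_{x+1-\kappa},&|\lambda-x|<1-\kappa,\\ \kappa\,\delta_\lambda,&\text{other }\lambda\in[0,2],\\ \kappa\,\dfrac{D(\kappa\lambda)}{D(\lambda)}\,\delta_{\kappa\lambda},&2<\lambda<\infty,\\ \kappa\,\delta_0,&\lambda=\infty.\end{cases}$$
Then $\theta^\circ$ is regular, $|\theta^\circ|\le\kappa|\theta|$, and $(\theta+s\delta_0)^\circ=\theta^\circ+\kappa s\delta_0$. Regularity makes $\theta^\circ[a]$ meaningful for all $a\in\mathcal B$.

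**Lemma 7.** *Given $B,\epsilon>0$, there are $\kappa\in(1-\epsilon,1)$, a number $U$, and Markov kernels $\mathsf K_{n,J}$ from $Y$ to profiles such that, for each $\theta\in\Theta_B$,*
$$\limsup_{J\to\infty}\limsup_{n\to\infty}d_{\rm TV}\big(\mathsf K_{n,J}\mathbb P_\theta,\ \mathbb Q_{n,\theta^\circ}\big)\le\epsilon .$$

*Proof.* *Step 1: mass at infinity.* Let $a_l(j)=j\,\mathbb I\{j>l\}$. The norms $\|a_l\|$ are summable, and $\hat a_l(\lambda)=\Pr(\mathrm{Poi}(\lambda)\ge l)$. Consequently $\widehat{Pa_l}/D$ converges boundedly to $\mathbb I\{\lambda=\infty\}/y$. On $[0,2]$ this follows from the boundedness of $v_\lambda$, and on $(2,\infty]$ from $\sup|\widehat{Qa_l}|\to0$.

Thus $yY_{Pa_l}\to\theta(\{\infty\})$ almost surely. A shift computable from $Y$ therefore moves this atom to $0$, without changing $\theta^\circ$. We may assume $\theta(\{\infty\})=0$.

*Step 2: thinning.* Define $Aa(i)=\mathbb E\,a(\mathrm{Bin}(i,\kappa))$. This operator preserves $\mathcal B$, and $\widehat{Aa}(\lambda)=\kappa\hat a(\kappa\lambda)$. Jensen's inequality gives
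$$\|Aa\|^2\le\sum_{j\ge1}\kappa^je^{(1-\kappa)x}w_ja(j)^2\le\|a\|^2.\tag{14}$$
As $\kappa\to1$, the matrix entries of the contractions $A$ and $A^*$ tend to those of $I$. Hence both converge strongly to $I$.

We claim that, for some $\epsilon_\kappa\to0$ as $\kappa\to1$,
$$\big|\theta[PAa]-\theta^\circ[Pa]\big|\le\epsilon_\kappa|\theta|\,\|a\|\qquad(a\in\mathcal B).\tag{15}$$
It suffices to check point masses. For $\lambda\le2$, the difference is $\langle a,A^*v_\lambda-\kappa v_{\lambda'}\rangle$ with $|\lambda'-\lambda|\le2(1-\kappa)$. Continuity of $v$ and compactness give a uniform bound.

For $\lambda>2$, the difference is $\hat b(\lambda)/D(\lambda)$, where
$$b=(A-I)Qa-Q(A-I)a.$$
Since $Q$ has finite rank, $\|Q(A-I)\|\to0$. For $\ell\in\mathcal N$, the function $\hat\ell$ is a combination of $1$ and $(1-e^{-\lambda})/\lambda$. Therefore $\sup|\hat\ell|\le C\|\ell\|$ and $\sup_\lambda|\kappa\hat\ell(\kappa\lambda)-\hat\ell(\lambda)|=o(1)\|\ell\|$. This proves (15).

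Identify $\mathcal H$ with $\ell^2$ through the orthonormal basis $f_j=1_j/\sqrt{w_j}$. With an independent standard Gaussian vector $Z'$ in $\mathcal N$, set
$$V_j=Y_{PAf_j}+\langle Af_j,Z'\rangle,\qquad m_j=\theta^\circ[f_j]\ge0 .$$
By (14), $V$ has covariance at most $I$, and $\sum_j\operatorname{Var}V_j<\infty$. By (15), coordinatewise,
$$m=\mathbb EV+\ell_\theta+e,\qquad\ell_\theta\in\mathcal N,\quad\|\ell_\theta\|\le C_\kappa B,\quad\|e\|\le\epsilon_\kappa B.\tag{16}$$
Here $\ell_\theta$ represents the functional $a\mapsto\theta^\circ[Qa]$. Although $m$ need not lie in $\ell^2$, it follows that
$$\sum_j\mathbb E(V_j-m_j)^2<\infty.\tag{17}$$

*Step 3: reduction to independent counts.* Take $\vartheta=\theta^\circ$ in (8). Removing the cutoff at $\sqrt n$ changes the law by $o(1)$ in total variation, because it adds an expected number of weights at most $C\theta^\circ((\sqrt n,\infty))$.

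Run the arrival process to time $1$. Given $u$, the number of ordinary arrivals has mean at least $n+2U\sqrt n$ and variance $(1+x+o(1))n$. So there are at least $n$ arrivals, except with limiting probability at most $C/U^2$. When there are, a uniformly chosen subset of $n$ arrivals has the same profile law as the first $n$. This subsampling needs only the time-$1$ profile, so it suffices to simulate that profile.

Given $u$, its entries are independent Poisson variables. Expanding (8), using the analyticity of $K_\lambda$, shows that their means are
$$nw_j+\sqrt{nw_j}\,\big(m+\ell(u)+o(1)\big)_j.\tag{18}$$
Here $\ell(u)=(u_1+u_2)K_x+xu_2K_x'$ is a linear bijection from $\mathbb R^2$ to $\mathcal N$. The $o(1)$ is in $\ell^2$, uniformly in $u$.

*Step 4: the kernel.* Add independent Gaussian noise to $(V_j)_{j\le J}$ to make its covariance $I$. Also add the first $J$ coordinates of $\ell(u')$, where $u'$ is an independent uniform point of $[U,2U]^2$. Call the result $\tilde V$.

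For $j\le J$, output the integer nearest to $nw_j+\sqrt{nw_j}\,\tilde V_j$. For $j>J$, output conditionally independent Poisson variables with means $(nw_j+\sqrt{nw_j}\,V_j)_+$. Then subsample as in Step 3, returning a fixed profile if this is impossible.

We compare both the true and the simulated entries $j>J$ with independent Poisson variables of means $\phi_j^0=nw_j+\sqrt{nw_j}\,m_j$. By the Hellinger bound, a product Poisson law with means $\phi_j$ is within total variation distance
$$\Big(\sum_{j>J}\big(\sqrt{\phi_j}-\sqrt{\phi^0_j}\big)^2\Big)^{1/2}\le\Big(\sum_{j>J}\frac{(\phi_j-\phi_j^0)^2}{nw_j}\Big)^{1/2}$$
of this reference law. Apply this conditionally on $u$ for the true law, and on $(V,\tilde V)$ for the simulated law. By (18) and (17), both expected errors vanish as $n\to\infty$ and then $J\to\infty$. In both laws we may therefore replace these entries by reference entries independent of the first $J$.

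For the first $J$ entries, the Poisson local limit theorem reduces the comparison to the mixtures of
$$N(m+\ell(u),I)\qquad\text{and}\qquad N(\mathbb EV+\ell(u'),I),$$
restricted to $J$ coordinates. By (16), their distance is at most $\|e\|+C\|\ell_\theta\|/U$. The first term pays for a Gaussian shift, and the second for translating the square $[U,2U]^2$.

The total limiting error is at most $\epsilon_\kappa B+C_\kappa B/U+C/U^2$. Choose $\kappa$ first and then $U$. □

### C. Completing the proof of Theorem 1

Suppose some $k'>k$ is not attainable, and let $B,\epsilon_0$ witness the failure. Consider the pairs of continuous functions on $\Theta_B$ that dominate
$$\Big(r_g,\ \frac{2\rho}{|\theta|+k'}-b_g\Big)$$
for some rule $g$. They form a convex set, disjoint from the open convex set of pairs that are everywhere less than $\epsilon_0$. The Hahn–Banach and Riesz theorems give nonnegative measures $\Pi_1,\Pi_2$ on $\Theta_B$, of combined mass one, such that
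$$\int r_g\,d\Pi_1+\int\Big(\frac{2\rho}{|\theta|+k'}-b_g\Big)d\Pi_2\ge\epsilon_0\tag{19}$$
for every rule. Rules are dense in $L^2$ of the mixture $\int\mathbb P_\theta\,d(\Pi_1+\Pi_2)$, and by (1) the left side of (19) is continuous in that norm. So (19) holds for every bounded measurable $g$.

Put $\delta=(k'-k)/2$. Take $H\ge1$, and take $\epsilon\in(0,1/2)$ with $k/(1-\epsilon)\le k+\delta$. Apply Lemma 7 on $\Theta_{B+\delta}$, and call the distance appearing there $d_{n,J}(\theta)$. Clip $g_n$ to $[-H,H]$, and let $F(Y)$ be its average under $\mathsf K_{n,J}$. Since $s_n\le4$,
$$|\mathbb E_\theta F-b_n(\theta^\circ)|\le4/H+2Hd_{n,J}(\theta),\qquad\mathbb E_\theta F^2\le s_n(\theta^\circ)+H^2d_{n,J}(\theta).\tag{20}$$

Under $\mathbb P_\theta$, the process $Y+sh=(Y_a+s\langle a,h\rangle)_a$ has law $\mathbb P_{\theta+s\delta_0}$. Define
$$g(Y)=\frac\kappa\delta\int_0^\delta F(Y+sh)\,ds .$$
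Differentiating its mean and using Jensen's inequality gives
$$r_g(\theta)\le\frac\kappa\delta\Big[2\rho\big(\mathbb E_{\theta+\delta\delta_0}F-\mathbb E_\theta F\big)+\kappa\int_0^\delta\mathbb E_{\theta+s\delta_0}F^2\,ds\Big].$$
Apply (20), and then (10) at $\theta^\circ$ with interval length $\kappa\delta$. For each $\theta\in\Theta_B$,
$$\limsup_J\limsup_nr_g(\theta)\le C(H^{-1}+H^2\epsilon),$$
where $C$ depends only on $\delta$. Similarly, (9), (20) and $\delta+k/\kappa\le k'$ give
$$\liminf_J\liminf_nb_g(\theta)\ge\frac{2\rho}{|\theta|+k'}-C(H^{-1}+H^2\epsilon).$$

For fixed $H$, all these functions are uniformly bounded. Fatou's lemma in (19) yields $\epsilon_0\le C(H^{-1}+H^2\epsilon)$. Taking $H$ large and then $\epsilon$ small gives a contradiction. Hence $k'$ is attainable, and Theorem 1 is proved. □

## VII. Bounds on $\gamma$

We now prove Theorem 2. Direct computation in $\mathcal H$ gives
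$$\sigma^2=4y^2(1-y)-(1-x)\rho,\qquad\|P1_1\|^2=y-y^2\,\frac{x-1+(1-y)/x}{(1+x)(1-y)/x-1}.$$
Thus $\sigma=0.63207\ldots$ and $\sigma_0:=1/\|h\|=0.6020\ldots$.

**Upper bound.** Define the continuous convex function
$$g_0(z)=\begin{cases}-z,&z\le-3/4,\\ 2/(z+41/12),&z>-3/4,\end{cases}$$
and let $g=(\rho/\sigma)g_0(T/\sigma)$. Jensen's inequality gives $b_g(\theta)\ge2\rho/(|\theta|+41\sigma/12)$.

Let $s=|\theta|/\sigma$, and let $\varphi$ be the standard normal density. Since $2g_0'+g_0^2$ vanishes above $-3/4$,
$$\frac{\sigma^2}{\rho^2}r_g(\theta)=e^{-s^2/2}\int_{-\infty}^{-3/4}(z^2-2)e^{sz}\varphi(z)\,dz\le e^{-s^2/2-\sqrt2s}\int_{-\infty}^{-3/4}(z^2-2)\varphi(z)\,dz .$$
The inequality holds pointwise, because $z^2-2$ changes sign at $-\sqrt2$. The last integral equals
$$\tfrac34\varphi(\tfrac34)-\Pr\big(N(0,1)>\tfrac34\big)=0.2258\ldots-0.2266\ldots<0.$$

Clipping $g$ at a high level changes $b_g$ and $r_g$ by uniformly small amounts. Hence $41\sigma/12<2.16$ is attainable by rules that depend only on $T$. Apply Lemmas 4 and 5 to these rules, with $k\in(41\sigma/12,2.16)$. The resulting estimator uses only $\Phi_1$ and $\Phi_2$, and has the stated risk.

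**Lower bound.** Let $k$ be attainable. For a rule as in Definition 1, put $W(s)=(\sigma_0/\rho)\,b_g(\sigma_0s\delta_0)$. Cauchy–Schwarz gives $\operatorname{Var}_\theta g\ge\sigma_0^2(\partial b_g)^2$. Hence
$$(1+W')^2+W^2\le1+C\epsilon\qquad\text{on }[0,B/\sigma_0].$$
Let $\epsilon\to0$ and $B\to\infty$. By the Arzelà–Ascoli theorem and the convexity of this constraint, there is a Lipschitz function $W$ on $[0,\infty)$ with
$$\frac2{s+k/\sigma_0}\le W(s)\le1,\qquad-W'\ge1-\sqrt{1-W^2}\quad\text{almost everywhere}.$$
Separate variables, and put $z=2/(s+k/\sigma_0)$. Then
$$s\le\int_z^1\frac{dv}{1-\sqrt{1-v^2}}=\frac{1+\sqrt{1-z^2}}z+\arcsin z-1-\frac\pi2 .$$
As $s\to\infty$, the right side is $s+k/\sigma_0-1-\pi/2+o(1)$. Therefore $\gamma\ge(1+\pi/2)\sigma_0>1.54$. □

## References

[1] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, pp. 237–264, 1953.

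[2] D. A. McAllester and R. E. Schapire, "On the convergence rate of Good–Turing estimators," in *COLT*, 2000.

[3] N. Rajaraman, A. Thangaraj, and A. T. Suresh, "Minimax risk for missing mass estimation," in *ISIT*, 2017.

[4] J. Acharya, Y. Bao, Y. Kang, and Z. Sun, "Improved bounds for minimax risk of estimating missing mass," in *ISIT*, 2018.

[5] J. Yi and L. You, "Minimax missing-mass estimation beyond uniformity," arXiv:2612.09184, 2026.

[6] C.-H. Zhang, "Estimation of sums of random variables: Examples and information bounds," *Ann. Statist.*, vol. 33, pp. 2022–2041, 2005.

[7] M. Skorski, "Mean-squared accuracy of Good–Turing estimator," arXiv:2104.07029, 2021.

[8] A. Painsky, "Generalized Good–Turing improves missing mass estimation," *J. Amer. Statist. Assoc.*, vol. 118, 2023.

[9] B. Ya. Levit, "On the second order asymptotically minimax estimates," *Teor. Veroyatnost. i Primenen.*, vol. 25, pp. 561–576, 1980.

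[10] B. Ya. Levit, "Minimax estimation and positive solutions of elliptic equations," *Teor. Veroyatnost. i Primenen.*, vol. 27, pp. 525–546, 1982.

[11] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, pp. 1301–1309, 1981.

[12] T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen, "Sharp minimax theory for randomized experiments," arXiv:2608.13822, 2026.

[13] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," in *Proc. Second Berkeley Symposium*, 1951.

[14] L. F. James, A. Lijoi, and I. Prünster, "Posterior analysis for normalized random measures with independent increments," *Scand. J. Statist.*, vol. 36, pp. 76–97, 2009.

[15] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, pp. 473–480, 1984.
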